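# THE EXACT COST OF ESTIMATING A FAULT LINE BY SEQUENTIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

A response surface jumps across the graph of a function $\psi$ with $|\psi''|\le L$, and may be observed, with independent and identically distributed errors, at sequentially chosen points. We determine to first order, in the local minimax sense, the number of observations needed to estimate $\psi$ uniformly to within $\delta$ with error probability $\alpha$. As $\delta\to0$ it is $V\delta^{-1/2}\log\{1/(\alpha\delta^{1/2})\}$, where $V$ is an explicit integral involving $\psi''$ and two Kullback–Leibler divergences. One procedure attains this cost knowing only $L$ and crude bounds on the surface and the errors, with no moment assumptions. The lower bound requires the divergences to be continuous in the size of the jump. For a surface with two constant levels and a fault line with $k$ derivatives, we find the exact order of the logarithmic factor for every error distribution. When one of the divergences is finite we also find the minimax uniform risk, exactly for $k=1,2$ and within a factor of 2 for $k\ge3$.

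*AMS 2000 subject classifications.* Primary 62L05; secondary 62C20, 62G20, 62L12.

*Key words and phrases.* Active learning, boundary fragment, exact constant, fault line, optimal recovery, sequential design, uniform norm.

## 1. Introduction

Suppose a quantity that varies over a region, such as the grade of an ore, changes abruptly across a curve. Measurements are noisy and costly, and each may be sited in the light of those already made. How many does it take to map the curve to within $\delta$?

Hall and Molchanov (2003) showed that for a twice-differentiable curve, $\delta^{-1/2}$ observations suffice, up to a factor slightly larger than $|\log\delta|$. A predetermined design needs about $\delta^{-3/2}$. They remarked that the logarithmic factor might depend on the method, or on the error distribution, in particular on the weight of its tails. We determine both that factor and the constant in front of it.

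Let the curve be the graph of $\psi$ on $[0,1]$, with $|\psi''|\le L$, and let $\gamma(x)$ be the jump at $(x,\psi(x))$. Write $D(\gamma)$ for the Kullback–Leibler divergence of the error distribution from its translate by $\gamma$. The cost of uniform accuracy $\delta$, with error probability $\alpha$, is asymptotically

$$
\frac{1}{4(L\delta)^{1/2}}\,\log\frac1{\alpha\delta^{1/2}}\int_0^1\Big\{\frac1{D(\gamma(x))}+\frac1{D(-\gamma(x))}\Big\}\{L^2-\psi''(x)^2\}^{1/2}\,dx. \tag{1.1}
$$

Our procedure attains (1.1) without knowing the error distribution or the surface, beyond crude bounds. If $D$ is continuous, no valid procedure does better throughout a neighborhood of $\psi$, even when it knows both.

For example, take a surface with two constant levels and Normal errors with variance $\sigma^2$. The minimax expected uniform error from $n$ sequential observations is then asymptotic to

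$$
L\,(\sigma/\gamma)^4\,(n^{-1}\log n)^2 .
$$

Heavy tails do not enlarge the logarithmic factor: Cauchy errors change only the constant. The factor disappears precisely when neither the error distribution nor its translate is absolutely continuous with respect to the other, as happens for uniform errors.

Two facts lie behind (1.1). The first is that confirming the tangent of the curve at a point costs no more, to first order, than confirming its height. Guessing the tangent is cheap. If the confirming observations are then spread along a very short piece of the guess, a wrong guess is exposed by almost all of them. The same holds for a Taylor polynomial of any fixed degree.

The second is that near every curve there is one whose second derivative alternates between $L$ and $-L$, and on which each valley can be filled and each crest cut off. A procedure must exclude the former changes by sampling above the curve, and the latter by sampling below it. The two costs add, and their sum matches the cost of confirming tangents. This match holds for one or two derivatives. For three or more, our bounds on the risk differ by a factor of 2.

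Rates of convergence for sequential edge estimation have been studied by Korostelev (1999), by Kim and Korostelev (2000) for the uniform norm, and by Castro and Nowak (2008) and Locatelli, Carpentier and Kpotufe (2018) in active learning. The rate $(n^{-1}\log n)^k$ for noisy binary images belongs to that literature, and we do not claim it as new. Golubev and Levit (2003) treat analytic edges, and Burnashev and Zigangirov (1974) a single changepoint. For predetermined designs see Korostelev and Tsybakov (1993). Exact uniform-norm constants in regression, and their link with optimal recovery, are due to Korostelev (1993) and Donoho (1994). We know of no earlier exact constant for sequential estimation of an edge of finite smoothness.

The strategy of guessing and then confirming goes back to Chernoff (1959) and Yamamoto and Itoh (1979), and is akin to Hall and Molchanov's reassessment. Logarithmic costs of verification are familiar in noisy computation [Feige, Raghavan, Peleg and Upfal (1994)], where sharp constants also involve Kullback–Leibler divergences [Gu and Xu (2023); see also Zhu et al. (2023)].

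## 2. One-dimensional problem

### 2.1. Model and notation

At sites $z_i=(x_i,y_i)\in[0,1]\times\mathbb R$ we observe

$$
Y_i=g_1(z_i)+g_2(z_i)\,I\{y_i\le\psi(x_i)\}+\varepsilon_i . \tag{2.1}
$$

A site with $y\le\psi(x)$ is *below* the curve, and any other site is *above* it. Let $\|\cdot\|$ be the uniform norm on $[0,1]$. Let $\Sigma_k$ be the class of $\psi$ with $\|\psi\|\le B$ and $|\psi^{(k)}|\le L$, meaning that $\psi^{(k-1)}$ is $L$-Lipschitz.

Conditions $(C_1)$ are as follows:

- $\psi\in\Sigma_k$;
- $g_1$ and $g_2$ are bounded by $B$ and are $B$-Lipschitz, and $|g_2|\ge1/B$;
- the errors are independent with a common distribution $F$, and $P(|\varepsilon|\le B)\ge\frac12$.

The constants $k,L,B$ are known. Conditions $(C_2)$ add that $g_1$ and $g_2\equiv\gamma$ are constants, and that they and $F$ are known.

A *procedure* chooses each site using past data and auxiliary randomization, stops after an almost surely finite number $N$ of observations, and returns $\hat\psi$. Its *error probability* is $P(\|\hat\psi-\psi\|>\delta)$. Throughout, $\delta\to0$, the target error probability $\alpha=\alpha(\delta)\in(0,1)$ is arbitrary, and

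$$
\eta=\delta^{1/k},\qquad t=\log\{1/(\alpha\eta)\}.
$$

Unless otherwise stated, $C$ and the constants in $O(\cdot)$ depend only on $k,L,B$. With the convention $1/\infty=0$, put

$$
D(\gamma)=\mathrm{KL}\{F\,\|\,F(\cdot-\gamma)\},\qquad K(\gamma)=D(\gamma)^{-1}+D(-\gamma)^{-1}.
$$

### 2.2. Searching a transect

On a vertical line, (2.1) is a changepoint model. We need only the order of the cost of searching it, for which we adapt the method of Feige et al. (1994).

**LEMMA 2.1.** *Assume $(C_1)$, and let $0<r\le R$ and $0<\beta\le\frac12$. Given an interval of length $R$, a search using at most $C\log\{R/(r\beta)\}$ observations returns a point of that interval. If $\psi(x)$ is interior to the interval, the point is within $r$ of $\psi(x)$ with probability at least $1-\beta$.*

### 2.3. Testing a site

Let $P_z^+$ and $P_z^-$ be the laws of $g_1(z)+\varepsilon$ and $g_1(z)+g_2(z)+\varepsilon$. They govern an observation at $z$ when $z$ is above and below the curve, respectively. Write $P\phi=\int\phi\,dP$.

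Since the likelihood ratio is unknown, we approximate its logarithm. Let $\Phi_q$ be the set of $q$-Lipschitz functions $\phi:\mathbb R\to[-q,q]$ that are constant on each half-line outside $[-q,q]$. Define

$$
D_q^\pm(z)=\max_{\phi\in\Phi_q}\{P_z^\pm\phi-\log P_z^\mp e^\phi\},\qquad K_q(z)=D_q^+(z)^{-1}+D_q^-(z)^{-1}.
$$

**LEMMA 2.2.** *Assume $(C_1)$. For $\phi\in\Phi_q$, both $P_z^\pm\phi$ and $\log P_z^\pm e^\phi$ are $2Bq$-Lipschitz in $z$. As $q\to\infty$, $D_q^\pm(z)\uparrow D\{\pm g_2(z)\}$. There are $d>0$ and $q_0$, depending only on $B$, such that $D_q^\pm\ge d$ for $q\ge q_0$.*

## 3. Spatial problem

### 3.1. Approximation without noise

Let $\omega_k$ be the supremum of $\|h\|$ over functions on $[0,1]$ with $|h^{(k)}|\le1$ and $h^{(j)}(0)=h^{(j)}(1)=0$ for $0\le j<k$.

**LEMMA 3.1.** *Let $J$ be an interval of length $\ell$.*

(a) *If $|h^{(k)}|\le2L$ on $J$, and $|h|\le\tau$ at $k$ points of $J$ at mutual distances at least $\ell/r$, then $|h^{(j)}|\le C\ell^{-j}(r^{k-1}\tau+\ell^k)$ on $J$ for $0\le j<k$.*

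(b) *The supremum $\omega_k$ is attained by a nonnegative function $h_k$, and $\omega_1=\frac12$, $\omega_2=\frac1{16}$. If $|h^{(k)}|\le L$ on $J$, and $|h^{(j)}|\le a_j$ at both ends for $0\le j<k$, then $|h|\le L\omega_k\ell^k+C\sum_ja_j\ell^j$ on $J$.*

(c) *Suppose $|h''|\le L$ on $J$, and let $\Delta$ be the increment of $h'$ over $J$. Let $Q$ be the quadratic that agrees with $h$ at both ends and has $Q''=\Delta/\ell$. Then $|h-Q|\le(L^2\ell^2-\Delta^2)/(16L)$ on $J$.*

Thus, for $k=2$, tangents at spacing $4(\delta/L)^{1/2}$ determine the curve to within $\delta$. Part (c) permits wider spacing where the curve uses up part of its allowance of curvature.

### 3.2. Guessing and reassessing Taylor polynomials

Put

$$
m=\lfloor\log\log(1/\delta)\rfloor,\quad \nu=\lceil m^3/\eta\rceil,\quad u=1/\nu,\quad w=\eta m^{-k-5},\quad \tau=mw^k .
$$

These choices are made for ease of proof. Note that $t\ge e^m/k$. A *reliable measurement* of $\psi(x)$ is a search of $[-2B,2B]$ with $r=\delta/m$ and $\beta=e^{-(k+3)t}$. It costs $O(t)$ observations. Each step below uses fresh data.

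*Step 1: pilot.* Make reliable measurements at $\lceil1/(m\eta)\rceil+1$ equally spaced points from 0 to 1. Let $\tilde\psi$ be a member of $\Sigma_k$ within $\delta/m$ of all of them, or $\tilde\psi=0$ if there is none.

*Step 2: calibration.* Divide $[0,1]$ into $m^3$ equal segments. For a segment with left end $x$, take $\lceil(k+3)e^{6m}t\rceil$ observations at each of the sites $(x,\tilde\psi(x)\pm m^{-3})$, and let $\hat P^\pm$ be their empirical laws. Let $\phi^\pm$ maximize $\hat P^\pm\phi-\log\hat P^\mp e^\phi$ over $\Phi_m$, and let $\hat D^\pm$ be the larger of this maximum and $d/2$. The *scores* for the segment are

$$
s^\pm=\phi^\pm-\log\hat P^\mp e^{\phi^\pm}-m^{-1}.
$$

*Step 3: guessing.* The *candidates* are $x_i=iu$, for $0\le i<\nu$. At each point $x=x_i+jw/k$, $1\le j\le k$, search the interval $\tilde\psi(x)\pm m^{k+1}\delta$ with $r=w^k$ and $\beta=e^{-m}$. The *guess* $p_i$ is the polynomial of degree less than $k$ through the $k$ results.

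*Step 4: choice of knots.* The first knot is $x_0$. The knot following $x_i$ is the furthest candidate $x_j$ such that $\ell=x_j-x_i$ satisfies the chosen rule. The *regular rule* is

$$
L\omega_k\ell^k\le(1-m^{-1})\delta .
$$

The *adaptive rule*, for $k=2$, is

$$
\ell\le m\eta\quad\text{and}\quad L^2\ell^2-(p_j'-p_i')^2\le16L(1-m^{-1})\delta .
$$

For small $\delta$, adjacent candidates satisfy both rules, so the last knot is $x_{\nu-1}$. Intervals between successive knots are called *cells*.

*Step 5: reassessment.* Put $t'=(1+m^{-1})t/(m-k+1)$. For each knot $x_i$, use the scores of its segment and the $2m$ sites

$$
(x,\;p_i(x)\pm\tau),\qquad x=x_i+jw/m,\quad1\le j\le m .
$$

At each site with sign $\pm$, take $n^\pm=\lceil t'/(\hat D^\pm-3m^{-1})\rceil$ observations. The site *passes* if $\sum s^\pm(Y)\ge t'$. The knot is *accepted* if all its sites pass, and *rejected* otherwise.

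*Step 6: repair.* Make reliable measurements at all multiples of $u/k$ in $[x_{\nu-1},1]$, and in every cell that has a rejected end.

Let $\mathcal S$ be the set of $\chi\in\Sigma_k$ that are within $\delta/m$ of every reliable measurement and satisfy, at every accepted knot,

$$
|\chi^{(j)}(x_i)-p_i^{(j)}(x_i)|\le m^{-4}\eta^{k-j},\qquad0\le j<k. \tag{3.1}
$$

The estimator is $\hat\psi(x)=\frac12\{\sup_{\mathcal S}\chi(x)+\inf_{\mathcal S}\chi(x)\}$, or $\hat\psi=\tilde\psi$ if $\mathcal S$ is empty.

## 4. Theoretical properties

For $\psi\in\Sigma_2$, define

$$
V(\psi)=\frac1{4L^{1/2}}\int_0^1K\{g_2(x,\psi(x))\}\,\{L^2-\psi''(x)^2\}^{1/2}\,dx .
$$

**THEOREM 4.1.** *Assume $(C_1)$, with $k=2$.*

(a) *The procedure of Section 3.2, with the adaptive rule, has error probability $o(\alpha)$, uniformly over all models satisfying $(C_1)$. For fixed $g_1,g_2,F$, and any curves $\psi_\delta\in\Sigma_2$ with $\|\psi_\delta-\psi\|\to0$,*

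$$
E_{\psi_\delta}\{\delta^{1/2}N/t-V(\psi)\}_+\to0 .
$$

(b) *Fix $g_1,g_2,F$, which may be known. Suppose $D(\gamma)$ and $D(-\gamma)$ are continuous, as maps into $(0,\infty]$, on the range of $g_2$. Let $\psi\in\Sigma_2$ have $\|\psi\|<B$. For any procedures with error probability at most $\alpha$ throughout $\Sigma_2$, there are curves $\psi_\delta\in\Sigma_2$ with $\|\psi_\delta-\psi\|\to0$ such that, for every $\zeta>0$,*

$$
P_{\psi_\delta}\{\delta^{1/2}N/t<V(\psi)-\zeta\}\le\alpha+o(1).
$$

In particular, if $\alpha\to0$, the local minimax expected sample size is $\{V(\psi)+o(1)\}\delta^{-1/2}t$. The term $\alpha$ in (b) is unavoidable, since a procedure may give up at the outset with probability nearly $\alpha$. The continuity condition holds automatically when the jump is constant.

Some values of $K$ follow. In each case $\sigma$ is the usual scale parameter.

| Errors | $K(\gamma)$ |
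|---|---|
| Normal | $4\sigma^2/\gamma^2$ |
| Cauchy | $2/\log\{1+\gamma^2/(4\sigma^2)\}$ |
| Exponential | $\sigma/\lvert\gamma\rvert$ |
| Uniform | $0$ |

Next we fix the budget. Let $R_n$ be the infimum of $\sup_{\psi\in\Sigma_k}E\|\hat\psi-\psi\|$ over procedures with $N\le n$.

**THEOREM 4.2.** *Assume $(C_2)$ and $K=K(\gamma)>0$, and put $\delta_n=L\omega_k(Kn^{-1}\log n)^k$. If $k=1$ or $2$, then $R_n/\delta_n\to1$. For every $k$,*

$$
\tfrac12\le\liminf R_n/\delta_n\le\limsup R_n/\delta_n\le1 .
$$

When $K=0$ the logarithmic factor is of smaller order, and the last theorem identifies it. Under $(C_2)$, let $\Lambda^\pm$ be $\log(dP^\pm/dP^\mp)(Y)$, with $Y$ drawn from $P^\pm$. It equals $+\infty$ on the singular part of $P^\pm$. Put

$$
\mu^\pm(t)=E\min\{(\Lambda^\pm)_+,\,t\},\qquad T(t)=t/\mu^+(t)+t/\mu^-(t).
$$

**THEOREM 4.3.** *Assume $(C_2)$ and $\alpha\le\frac12$. Among procedures with error probability at most $\alpha$ throughout $\Sigma_k$,*

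$$
\inf\,\sup_{\psi\in\Sigma_k}E_\psi N\asymp\delta^{-1/k}\,T(t),
$$

*where the implied constants may depend on $F$ and $\gamma$ but not on $\alpha$.*

The function $\mu^\pm$ is bounded if and only if $D(\pm\gamma)<\infty$, and $\mu^\pm(t)/t\to P(\Lambda^\pm=\infty)$. Hence the full factor $t$ is needed exactly when at least one divergence is finite. No factor is needed exactly when each of $P^+$ and $P^-$ has a part singular to the other. In the remaining cases the factor diverges, but more slowly than $t$.

## 5. Proofs

### 5.1. Proofs of the lemmas

*Lemma 2.1.* Let $c(y)$ be $y$ truncated to $[-3B,3B]$, and put $M(a)=Ec(a+\varepsilon)$. For $-2B\le a\le a'\le2B$,

$$
\tfrac12(a'-a)\le M(a')-M(a)\le a'-a. \tag{5.1}
$$

To decide whether $y\le\psi(x)$, put $b=1/(20B^2)$ and sample on the vertical line through $x$ at the heights in $(y+b\mathbb Z)\cap[-B-b,B+b]$. By (5.1), the means of $c(Y)$ at adjacent heights differ by at most $0.1/B$, except at the pair that straddles the curve, where they differ by at least $0.4/B$. So $O(1)$ observations identify that pair, and decide the comparison, with probability at least $0.95$.

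Bisect the given interval repeatedly into half-open intervals, until their length is at most $r$. Attach to each leaf of the resulting tree an infinite chain of copies of itself. Starting at the root, use two comparisons to check whether the current interval contains $\psi(x)$. If it appears not to, move to the parent, if there is one. Otherwise move down, using a third comparison to choose the child.

Each step advances along the path toward and down the correct chain with conditional probability at least $0.85$, and otherwise loses at most one unit. By Azuma's inequality, after $C\log\{R/(r\beta)\}$ steps the walk is on the correct chain with probability at least $1-\beta$. Return the midpoint of the current interval. ∎

*Lemma 2.2.* Shifting a law by $a$ changes $P\phi$ and $\log Pe^\phi$ by at most $q|a|$, which gives the first claim. The Donsker–Varadhan formula [Dupuis and Ellis (1997), Lemma 1.4.3] states that $\mathrm{KL}(P\|Q)$ is the supremum of $P\phi-\log Qe^\phi$ over bounded continuous $\phi$. Each such $\phi$ is a bounded pointwise limit of members of $\bigcup_q\Phi_q$, which gives the second claim.

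For the third, take $\phi=\pm\lambda c$ with the appropriate sign. By (5.1) and Hoeffding's lemma, $D_q^\pm\ge\lambda/(2B)-9B^2\lambda^2/2$ for large $q$. This is positive for small $\lambda>0$. ∎

*Lemma 3.1.* (a) The polynomial $p$ of degree less than $k$ that interpolates $h$ at the $k$ points satisfies $|p^{(j)}|\le C\ell^{-j}r^{k-1}\tau$, by Lagrange's formula. By Rolle's theorem, each $(h-p)^{(j)}$ with $j<k$ has a zero in $J$. Hence $|(h-p)^{(j)}|\le2L\ell^{k-j}$.

(b) The extremal function is the perfect B-spline [Schoenberg (1971)]; we include the argument. Let $U_k$ be the Chebyshev polynomial of the second kind. The function $\operatorname{sgn}U_k(2x-1)$ has $k$ sign changes and is orthogonal on $[0,1]$ to polynomials of degree less than $k$. Its $k$-fold integral $h_k$ from 0 is therefore a competitor in the definition of $\omega_k$.

Let $h$ be any competitor, and put $g=h_k-\lambda h$ with $|\lambda|<1$. If $g$ had an interior zero, Rolle's theorem would give $g^{(k-1)}$ at least $k+2$ zeros in $[0,1]$. This is impossible, because $g^{(k-1)}$ is strictly monotone on each of $k+1$ intervals. So $h_k$ has constant sign, which we may take to be positive, and $|h|\le h_k$. Integration gives $\omega_1$ and $\omega_2$.

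For the last claim, subtract from $h$ its two-point Hermite interpolant $H$ of degree $2k-1$, and note that $|H|+\ell^k|H^{(k)}|\le C\sum_ja_j\ell^j$.

(c) Take $J=[0,\ell]$. Put $v=(h''+L)/(2L)\in[0,1]$ and $a=\int v=(L\ell+\Delta)/(2L)$. Then

$$
h(x)-Q(x)=-2L\int_0^\ell G(s)\{v(s)-a/\ell\}\,ds,
$$

where $G$ is the tent function that vanishes at $0$ and $\ell$ and has height $G_0=x(\ell-x)/\ell\le\ell/4$ at $x$. The values of $G$ are uniformly distributed on $[0,G_0]$. The integral is extreme when $v$ is the indicator of the set of length $a$ on which $G$ is largest, or smallest. Its absolute value is therefore at most $G_0a(\ell-a)/(2\ell)$, and the result follows. ∎

### 5.2. Accuracy of the procedure

We treat general $k$ and both rules. All statements are for sufficiently small $\delta$, uniformly under $(C_1)$.

Let $\mathcal E$ be the event that all pilot measurements are correct to within $\delta/m$, and that every empirical distribution function in Step 2 is uniformly within $e^{-3m}$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of a deviation exceeding $a$, in a sample of size $n$, by $2e^{-2na^2}$ [Massart (1990)]. There are $O(m^3/\eta)$ reliable measurements in all. Hence

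$$
P(\mathcal E\text{ fails, or some reliable measurement is wrong})=O(e^{-(k+1)t})=o(\alpha\delta). \tag{5.2}
$$

Condition on Steps 1 and 2, and assume $\mathcal E$. By Lemma 3.1(a), every member of $\Sigma_k$ consistent with the pilot is within $Cm^k\delta<m^{k+1}\delta$ of $\psi$. This has three consequences:

- the calibration sites lie on their intended sides of the curve;
- the search intervals in Step 3 contain the curve in their interiors;
- every guess, right or wrong, is within $O(m^{k+1}\delta)$ of $\psi$ on $[x_i,x_i+w]$, by Lemma 3.1(a).

Since $\psi$ is $C$-Lipschitz, the sites of a knot and the point $(x_i,\psi(x_i))$ are within $O(m^{-3})$ of the calibration sites of its segment.

For $\phi\in\Phi_m$, the total variations of $\phi$ and $e^\phi$ are at most $2m^2$ and $2m^2e^m$, while $e^\phi\ge e^{-m}$. Together with Lemma 2.2, this shows that at each point $z$ just mentioned, $\hat P^\pm\phi$ and $\log\hat P^\pm e^\phi$ are within $1/m$ of their counterparts under $P_z^\pm$. The maxima in Step 2 therefore exceed $d/2$, and

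$$
P_z^\mp e^{s^\pm}\le1,\qquad P_z^\pm s^\pm\ge\hat D^\pm-2/m,\qquad D_m^\pm(z)-2/m\le\hat D^\pm\le2m. \tag{5.3}
$$

*Correct guesses are rarely rejected.* Call a candidate *good* if its $k$ searches all succeed. It is bad with probability at most $ke^{-m}$. At a good candidate, Lemma 3.1(a) gives $|(\psi-p_i)^{(j)}|\le Cw^{k-j}$ on $[x_i,x_i+w]$. So $\psi$ satisfies (3.1), and all $2m$ sites lie on their intended sides.

We have $t'/n^\pm\le\hat D^\pm-3/m$ and $n^\pm\ge t/(2m^2)$, and the scores have range at most $2m$. By (5.3) and Hoeffding's inequality, each such site fails with probability at most $\exp\{-t/(4m^6)\}$. Consequently

$$
E(\text{number of bad candidates}+\text{number of rejected knots})=O(m^3e^{-m}/\eta). \tag{5.4}
$$

*Wrong guesses are very rarely accepted.* Suppose $|\psi-p_i|\le\tau$ at $k$ of the $m$ abscissae in Step 5. Lemma 3.1(a), with $\ell=w$ and $r=m$, gives

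$$
|(\psi-p_i)^{(j)}(x_i)|\le Cm^kw^{k-j}\le m^{-4}\eta^{k-j},\qquad0\le j<k .
$$

Thus, if $\psi$ violates (3.1) at a knot, at least $m-k+1$ of its sites lie on the wrong side of the curve. By (5.3) and Markov's inequality, each of these passes with probability at most $e^{-t'}$. They do so independently, given Steps 1–4. The knot is therefore accepted with probability at most $e^{-(1+1/m)t}$, and

$$
P\{\psi\text{ violates (3.1) at an accepted knot}\}\le\nu e^{-(1+1/m)t}=O(\alpha e^{-m}). \tag{5.5}
$$

By (5.2) and (5.5), $\psi\in\mathcal S$ with probability $1-o(\alpha)$.

*The set $\mathcal S$ is narrow.* It remains to show that any two members of $\mathcal S$ differ by at most $2\delta$. On intervals measured in Step 6, Lemma 3.1(a) bounds the difference by $C(\delta/m+u^k)=o(\delta)$. On a cell with both ends accepted, under the regular rule, apply Lemma 3.1(b) to half the difference. The resulting bound is $(1-m^{-1})\delta+O(m^{-4}\delta)\le\delta$.

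Under the adaptive rule, let $\hat Q$ be the quadratic of Lemma 3.1(c) formed from the guessed heights and slopes. For $\chi\in\mathcal S$, replace the heights and slopes of $\chi$ by the guessed ones. By (3.1) and $\ell\le m\eta$, this changes both $Q$ and $\Delta^2$ by $O(m^{-3}\delta)$. Hence $|\chi-\hat Q|\le(1-m^{-1})\delta+O(m^{-3}\delta)\le\delta$ on the cell.

The error probability is therefore $o(\alpha)$.

### 5.3. Cost of the procedure, and proof of Theorem 4.1(a)

Steps 1, 2 and 3 cost $O\{t/(m\eta)\}$, $O(m^3e^{6m}t)$ and $O(m^4/\eta)$ observations, respectively. Each is $o(t/\eta)$. The interval $[x_{\nu-1},1]$ costs $O(t)$. Repairing a cell costs $O(m^4t)$, so on $\mathcal E$, by (5.4),

$$
E(\text{cost of repairing cells})=O(m^7e^{-m}t/\eta). \tag{5.6}
$$

We always have $N=O(m^3t/\eta)$, so the complement of $\mathcal E$ contributes $o(t/\eta)$ to $EN$. On $\mathcal E$, (5.3) shows that the cost of Step 5 at a knot $x_i$ is

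$$
m(n^++n^-)\le t\{K_m(x_i,\psi(x_i))+o(1)\}. \tag{5.7}
$$

Now let $k=2$, and count the knots under the adaptive rule. For an interval $J$, put $A^\pm(J)=\int_J(L\pm\psi'')\ge0$. Then $A^+A^-=L^2\ell^2-\Delta^2$, where $\ell$ is the length of $J$ and $\Delta$ is the increment of $\psi'$.

Call a cell $[x_i,x_j]$ *exceptional* if it is the last cell, if $x_{j+1}-x_i>m\eta$, or if $x_i$ or $x_{j+1}$ is bad. By (5.4), the expected number of exceptional cells is $o(1/\eta)$.

For any other cell $J$, the pair $x_i,x_{j+1}$ violates the second inequality of the rule. Replacing the guessed slopes by the true ones, and $x_{j+1}$ by $x_j$, changes the left side of that inequality by $O(m\eta u)=O(\delta/m^2)$. Thus

$$
A^+(J)A^-(J)\ge16L(1-2/m)\delta .
$$

By the Cauchy–Schwarz inequality, the sum of $\{A^+(J)A^-(J)\}^{1/2}$ over cells inside an interval $I$ is at most $\{A^+(I)A^-(I)\}^{1/2}$. So the number of nonexceptional cells inside $I$ is at most

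$$
\{1+o(1)\}\,\{A^+(I)A^-(I)\}^{1/2}\big/\{4(L\delta)^{1/2}\}.
$$

Fix $q\ge q_0$, divide $[0,1]$ into $q$ equal intervals $I$, and put

$$
V_q(\psi)=\frac1{4L^{1/2}}\sum_I\{A^+(I)A^-(I)\}^{1/2}\,\sup_{x\in I}K_q(x,\psi(x)).
$$

Since $K_m\le K_q\le2/d$ for $m\ge q$, we have proved that $E_\psi\{\eta N/t-V_q(\psi)\}_+\to0$, uniformly in $\psi\in\Sigma_2$.

Uniform convergence in $\Sigma_2$ implies uniform convergence of first derivatives, so $V_q(\psi_\delta)\to V_q(\psi)$. As $q\to\infty$, the average of $\psi''$ over the interval $I$ containing $x$ tends to $\psi''(x)$ for almost every $x$. Also, the functions $K_q$ are continuous and decrease in $q$, so the limit superior of $\sup_IK_q$ is at most $K\{g_2(x,\psi(x))\}$. Fatou's lemma for bounded integrands gives $\limsup_qV_q(\psi)\le V(\psi)$. This proves (a). ∎

### 5.4. A general lower bound

Fix $g_1,g_2,F$ and a *base curve* $\psi_0$, which may depend on $\delta$. A *move* is a function $h$ of one sign with $\|h\|>2\delta$. Its *region* is the set of sites that lie below exactly one of $\psi_0$ and $\psi_0+h$.

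We consider families of moves with disjoint regions. The moves are arranged in *blocks*, and moves in different blocks are never nonzero at the same $x$. A *configuration* is $\psi_0$ plus at most one move from each block. Moves of the same sign cannot be nonzero at the same $x$, since their regions would meet. Distinct configurations are therefore more than $2\delta$ apart.

Let $N_j$ be the number of observations in the region of move $j$. Let $S_j$ be their log-likelihood ratio for the base curve against that move.

**LEMMA 5.1.** *Fix $0<\zeta<\frac14$, $C_0$ and $J_0$. Suppose there are at most $C_0/\eta$ moves, at most $J_0$ in each block, and that all configurations lie in $\Sigma_k$. Let real numbers $n_j\in[0,n_*]$ satisfy*

$$
P\{N_j<n_j,\ S_j\ge(1-\zeta)t\}\le\zeta \tag{5.8}
$$

*for every procedure, at each configuration that does not use the block of $j$. Then, for small $\delta$, any procedure with error probability at most $\alpha$ throughout $\Sigma_k$ satisfies, at some configuration,*

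$$
P\Big(N<\sum_jn_j-3C_0\zeta^{1/2}n_*/\eta\Big)\le\alpha+2\zeta^{1/2}.
$$

*Proof.* Draw a configuration at random. Independently in each block, use no move with probability $1-\zeta$, and otherwise use a uniformly chosen move. Probabilities below include this draw. Call $\|\hat\psi-\psi\|\le\delta$ *success*, and let $\rho$ be its posterior probability.

We first claim that, with probability at least $1-\alpha-\zeta$,

$$
\text{success occurs and}\quad\rho^{-1}-1\le2\alpha/\zeta^2. \tag{5.9}
$$

If $\alpha\ge\zeta/2$, this follows from $P(\text{success},\ \rho<\zeta)\le\zeta$. If $\alpha<\zeta/2$, it follows from $E(1-\rho)\le\alpha$, which gives $P(1-\rho>\alpha/\zeta)\le\zeta$.

The sampling and stopping rules contribute the same factor to the likelihood of every configuration, and the law of each observation depends on at most one block. The blocks are thus independent under the posterior. In a block that is in fact unused, the posterior odds of move $j$ against no move are at least $(\zeta/J_0)e^{-S_j}$.

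On success, the true configuration is the only one within $\delta$ of $\hat\psi$, so $\rho$ is its posterior probability. Using $\prod(1+a_b)-1\ge\sum a_b$ for $a_b\ge0$, we obtain

$$
\rho^{-1}-1\ge(\zeta/J_0)\sum\nolimits'e^{-S_j},
$$

where the sum is over moves in unused blocks. Since $\alpha e^t=1/\eta$, on the event (5.9) the number of these moves with $S_j<(1-\zeta)t$ is at most

$$
2J_0\zeta^{-3}e^{-\zeta t}/\eta=o(1/\eta).
$$

Any other move with $N_j<n_j$ either lies in a used block or realizes the event in (5.8). The expected number of such moves is at most $2\zeta C_0/\eta$. Their number therefore exceeds $2\zeta^{1/2}C_0/\eta$ with probability at most $\zeta^{1/2}$.

So, with probability at least $1-\alpha-2\zeta^{1/2}$, all but $3\zeta^{1/2}C_0/\eta$ moves have $N_j\ge n_j$. As $N\ge\sum N_j$, the conclusion holds on average over configurations, and hence at one of them. ∎

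To verify (5.8), consider an upward move. Suppose that on its region $g_2$ takes values in a compact interval $\Gamma$, possibly a point, on which $D$ is continuous. We claim that (5.8) holds for small $\delta$ with

$$
n_j=(1-2\zeta)\,t\big/\sup_\Gamma D. \tag{5.10}
$$

For a downward move, replace $\Gamma$ by $-\Gamma$.

We may suppose that the supremum is finite. Let $\Lambda_\gamma$ be the log-likelihood ratio of $F$ to $F(\cdot-\gamma)$, under $F$. We first show that $\{\Lambda_\gamma:\gamma\in\Gamma\}$ is uniformly integrable. This is clear if $\Gamma$ is a point.

Otherwise, $F\ll F(\cdot-\gamma)$ for an interval of values of $\gamma$. By Fubini's theorem, a Lebesgue-null set is null for almost every translate of $F$, so $F$ has a density. Continuity of translation in $L^1$ then makes $\Lambda_\gamma$ continuous in probability. Its negative parts are uniformly integrable, because $Ee^{-\Lambda_\gamma}\le1$, and its mean $D(\gamma)$ is continuous. By Scheffé's lemma, $\gamma\mapsto\Lambda_\gamma$ is continuous in $L^1(F)$. Compactness of $\Gamma$ gives uniform integrability.

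Now list the observations in the region in order, adding dummy observations after the procedure stops. Their log-likelihood ratios, minus their conditional means, sum to a martingale $M_n$. Truncation at level $a$ gives

$$
E|M_n|\le an^{1/2}+2n\sup_\Gamma E\{|\Lambda_\gamma|\,I(|\Lambda_\gamma|>a)\}.
$$

So $E|M_n|=o(n)$, uniformly over procedures. The event in (5.8) implies $\max_{n<n_j}M_n\ge\zeta t$. Since $n_j\le t/d$, Doob's inequality shows that its probability tends to 0. This proves the claim.

### 5.5. Proof of Theorem 4.1(b)

Fix $\zeta$, and an integer $q$ with $\|\psi\|+3L/q\le B$. Divide $[0,1]$ into $q$ equal intervals $I$, and let $\kappa_I$ be the average of $\psi''$ over $I$. If $|\kappa_I|<L$, define the period

$$
\ell_I=4(1+\zeta)\{L\delta/(L^2-\kappa_I^2)\}^{1/2}.
$$

Fill $I$ with as many blocks of $\lceil1/\zeta\rceil$ consecutive periods as will fit. In each period, let $\psi_0''=L$ on a centered interval of length $a_I=\ell_I(L+\kappa_I)/(2L)$, and let $\psi_0''=-L$ on the rest. On what remains of $I$, and on all of $I$ if $|\kappa_I|=L$, let $\psi_0''=\kappa_I$.

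Give $\psi_0$ the same height and slope as $\psi$ at 0. The second derivatives have equal integrals over each $I$, so $\|\psi_0-\psi\|\le2L/q$.

Each period supports an upward move, obtained by transferring the set where $\psi_0''=L$ from the center to two equal end pieces. The resulting change $h$ is symmetric. On the left half of the period, $h''$ equals $2L$, then $0$, then $-2L$, and the first and last pieces both have length $\frac12\min(a_I,\ell_I-a_I)$. Hence $h\ge0$, both $h$ and $h'$ vanish at the ends, and

$$
\|h\|=\tfrac12La_I(\ell_I-a_I)=\ell_I^2(L^2-\kappa_I^2)/(8L)=2(1+\zeta)^2\delta .
$$

Between the centers of two adjacent periods of a block, the set where $\psi_0''=L$ consists of two end pieces. Transferring it to the middle gives a downward move, which is a translate of $-h$.

Moves of the same sign have nonoverlapping supports. Regions of moves of opposite signs lie on opposite sides of $\psi_0$. All regions are therefore disjoint. For small $\delta$, every configuration lies in $\Sigma_2$ and is within $3L/q$ of $\psi$. The interval $I$ carries at least $\{1-\zeta-o(1)\}|I|/\ell_I$ moves of each sign.

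Apply Lemma 5.1 and (5.10), with $C_0=L^{1/2}$, $n_*=t/d$ and

$$
\Gamma_I=\{g_2(x,y):x\in I,\ |y-\psi(x)|\le3L/q\},
$$

where $I$ is taken to be closed. We have

$$
\frac\eta t\sum_jn_j\ge\frac{1-4\zeta-o(1)}{4L^{1/2}}\sum_I|I|\,(L^2-\kappa_I^2)^{1/2}\Big\{\inf_{\Gamma_I}\frac1{D(\gamma)}+\inf_{\Gamma_I}\frac1{D(-\gamma)}\Big\}.
$$

As $q\to\infty$, the sum on the right tends to $4L^{1/2}V(\psi)$, by continuity of $1/D$, Lebesgue's differentiation theorem and bounded convergence. Neither $C_0$ nor $d$ depends on $q$ or $\zeta$. Letting $q\to\infty$ and $\zeta\to0$ sufficiently slowly as $\delta\to0$ produces the curves $\psi_\delta$. ∎

### 5.6. Proof of Theorem 4.2

For the upper bound, fix $\xi>0$. Run the procedure with the regular rule, $\delta=(1+\xi)\delta_n$ and $\alpha=\frac12$. If the budget runs out, return $\tilde\psi$.

Here $t\sim\log n$, and the number of knots is asymptotic to $(L\omega_k/\delta)^{1/k}$. By (5.7), on $\mathcal E$ the cost apart from repair of cells is at most $\{(1+\xi)^{-1/k}+o(1)\}n$. By (5.6) and Markov's inequality, the budget then runs out with probability $O(m^7e^{-m})$. On $\mathcal E$ the error is always at most $m^{k+1}\delta$, and off $\mathcal E$ it is at most $2B$. With (5.2) and (5.5), this gives

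$$
R_n\le\delta+O(m^{k+8}e^{-m}\delta)+o(\delta)=\{1+\xi+o(1)\}\delta_n .
$$

For the lower bound we use three families of moves.

- For $k=2$, use the family of Section 5.5, with $\psi=0$.
- For $k=1$, let $\psi_0$ be a zigzag with slopes $\pm L$ and period $2(1+\zeta)\delta/L$. A move inverts one valley or one crest. Form blocks as in Section 5.5.
- For general $k$, let $\psi_0=0$, and define $\ell$ by $L\omega_k\ell^k=2(1+\zeta)\delta$. Each interval $[i\ell,(i+1)\ell]\subseteq[0,1]$ carries a block of two moves, $\pm L\ell^kh_k(x/\ell-i)$.

Put $\theta=1$ for the first two families and $\theta=\frac12$ for the third. Each family has $\{1-O(\zeta)\}(\theta L\omega_k/\delta)^{1/k}$ moves of each sign.

Suppose that, for some $\xi\in(0,1)$ and infinitely many $n$, a procedure with $N\le n$ has maximal risk at most $(1-\xi)^2\theta\delta_n$. By Markov's inequality, its error probability for $\delta=(1-\xi)\theta\delta_n$ is at most $\alpha=1-\xi$. For small $\zeta$, Lemma 5.1 and (5.10) show that at some configuration, with positive probability,

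$$
N\ge\{1-O(\zeta^{1/2})\}\,Kt\,(\theta L\omega_k/\delta)^{1/k}=\{1-O(\zeta^{1/2})+o(1)\}(1-\xi)^{-1/k}n .
$$

Here the implied constants may depend on $K$. The right side exceeds $n$ for small $\zeta$ and large $n$, a contradiction. Hence $\liminf R_n/\delta_n\ge\theta$. ∎

### 5.7. Proof of Theorem 4.3

For the lower bound, use the third family of Section 5.6. Take $n_j=\zeta(1-\zeta)t/\mu^\pm(t)$, according to the sign of the move. If $S_j\ge(1-\zeta)t$, then the positive parts of its terms, each truncated at $t$, also sum to at least $(1-\zeta)t$. Markov's inequality therefore gives (5.8).

We have $\sum n_j\ge cn_*/\eta$, where $n_*=\max n_j$ and $c>0$ does not depend on $\zeta$. For a small fixed $\zeta$, Lemma 5.1 shows that at some configuration, $N$ exceeds a constant multiple of $T(t)/\eta$ with probability at least $\frac14$.

For the upper bound, put $\Lambda=\log(dP^+/dP^-)$. To decide on which side of the curve a site lies, sample there until one of the sums

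$$
\sum\min\{\Lambda(Y),2t\},\qquad\sum\min\{-\Lambda(Y),2t\}
$$

reaches $2t$. The exponential of the sum that favors the wrong side is a nonnegative supermartingale. So the decision is wrong with probability at most $e^{-2t}$.

The overshoot is at most $2t$. By Wald's identity, the expected cost under $P^\pm$ is at most $4t/E\min(\Lambda^\pm,2t)$, for large $t$. This is $O\{t/\mu^\pm(t)\}$. Indeed, if $D(\pm\gamma)<\infty$, both denominators have finite positive limits. Otherwise $\mu^\pm(t)\to\infty$, and the negative part of $\Lambda^\pm$ has mean at most 1.

Now refine dyadically. Suppose $\psi$ is known to within $2^{-jk}$ on the grid of spacing $2^{-j}$, where $2^j\ge k$. By Lemma 3.1(a), it is then known to within $C2^{-jk}$ everywhere. A bounded number of bisections therefore locates it to within $2^{-(j+1)k}$ at each point of the next grid.

Start at a fixed level, and stop when $C2^{-jk}\le\delta$. This uses $O(1/\eta)$ decisions, at expected cost $O\{T(t)/\eta\}$. The probability that any decision is wrong is $O(e^{-2t}/\eta)=o(\alpha)$. ∎

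## REFERENCES

BURNASHEV, M. V. and ZIGANGIROV, K. SH. (1974). An interval estimation problem for controlled observations. *Problems Inform. Transmission* **10** 223–231.

CASTRO, R. M. and NOWAK, R. D. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory* **54** 2339–2353.

CHERNOFF, H. (1959). Sequential design of experiments. *Ann. Math. Statist.* **30** 755–770.

DONOHO, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

DUPUIS, P. and ELLIS, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

FEIGE, U., RAGHAVAN, P., PELEG, D. and UPFAL, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23** 1001–1018.

GOLUBEV, G. and LEVIT, B. (2003). Sequential recovery of analytic periodic edges in binary image models. *Math. Methods Statist.* **12** 95–115.

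GU, Y. and XU, Y. (2023). Optimal bounds for noisy sorting. In *Proc. 55th ACM Symposium on Theory of Computing.* ACM, New York.

HALL, P. and MOLCHANOV, I. (2003). Sequential methods for design-adaptive estimation of discontinuities in regression curves and surfaces. *Ann. Statist.* **31** 921–941.

KIM, J.-C. and KOROSTELEV, A. (2000). Rates of convergence for the sup-norm risk in image models under sequential designs. *Statist. Probab. Lett.* **46** 391–399.

KOROSTELEV, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Teor. Veroyatnost. i Primenen.* **38** 875–882.

KOROSTELEV, A. P. (1999). On minimax rates of convergence in image models under sequential design. *Statist. Probab. Lett.* **43** 369–375.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, Berlin.

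LOCATELLI, A., CARPENTIER, A. and KPOTUFE, S. (2018). An adaptive strategy for active learning with smooth decision boundary. In *Proc. Algorithmic Learning Theory.* arXiv:1711.09294.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

SCHOENBERG, I. J. (1971). The perfect B-splines and a time-optimal control problem. *Israel J. Math.* **10** 261–274.

YAMAMOTO, H. and ITOH, K. (1979). Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inform. Theory* **25** 729–733.

ZHU, B., WANG, Z., GHADDAR, N., JIAO, J. and WANG, L. (2023). On the optimal bounds for noisy computing. arXiv:2306.11951.
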